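# How Much Dominance Do Competing Teams Need? An Exact Threshold for LQ Mean-Field Type Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a discrete-time general-sum linear-quadratic (LQ) mean-field type game, existence of a feedback Nash equilibrium (NE) and convergence of independent policy gradient are usually secured by assuming that control penalties dominate the coupling between teams. We determine exactly how much dominance is needed. For one stage and $N\ge4$ teams, the optimal dominance constant is $N/8$ when teams may share actuators, and $(\sqrt N-1)/2$ when their actuators are orthogonal. For many stages, we show that the worst case of the coupled Riccati recursion, over all games with given norm bounds on the data, equals an explicit scalar recursion. As long as this recursion has not passed its pole, every such game has a unique feedback NE, and Multi-player Receding-horizon Natural Policy Gradient (MRNPG) finds it. Once the pole is passed, some game has no feedback NE, and another has a unique one that MRNPG fails to find with any positive constant learning rates. The extremal games are built on edge-colored trees. The criterion gives a closed-form threshold for solvability on all horizons. Below it, the number of iterations and the gradient accuracy that MRNPG needs per stage do not depend on the horizon.

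## 1 Introduction

Mean-field type games describe large teams whose members cooperate while the teams compete. Zaman, Koppel, Laurière and Başar [1] study the general-sum LQ version (GS-MFTG) and propose MRNPG, in which the teams run natural policy gradient independently, one stage at a time and backwards in time. Their analysis rests on two hypotheses.

**The invertibility condition** asks that a block matrix $\Phi_t$, formed from the solution $P^{i*}_{t+1}$ of the coupled Riccati equations, be nonsingular at every stage. It is the classical condition for a unique feedback NE [2].

**The diagonal dominance condition** [1, Assumption 4.3] asks that
$$\lambda_{\min}(R^i_t)\ \ge\ \sqrt{2m(N-1)}\,\max_j\|B^j_t\|^2\,\|P^{i*}_{t+1}\|, \tag{1.1}$$
where $m$ is the state dimension per team. It is used to prove that learning converges.

Both conditions involve the equilibrium that the teams are trying to learn. It is also unclear whether the square root in (1.1) is the right growth in $N$. This leads to our question:

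> *Exactly which bounds on the data of the game guarantee that its equilibrium exists and can be learned independently?*

Our **main contributions** are the following.

- We find the optimal constant in (1.1) for every degree of overlap between the teams' actuators (Corollary 2.4). Square-root growth is correct for orthogonal actuators and insufficient for shared ones.
- We compute the exact worst case of the coupled Riccati recursion. This gives a necessary and sufficient condition for all games with given norm bounds to have a feedback NE (Theorem 2.5), and a closed-form threshold for all horizons (Corollary 2.6).
- We show that the same condition is necessary and sufficient for MRNPG to converge on all these games (Theorems 4.1 and 4.2). In the worst case, independent learning therefore needs no more dominance than existence does.

**Related Work.** Policy gradient can fail in general-sum LQ games [3]. Hambly, Xu and Yang [4] prove convergence under a system noise condition, and [1] replaces that condition by (1.1) using the receding-horizon method of [5]. Thömmes et al. [6] give local monotonicity and block-dominance criteria on the infinite horizon.

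On the existence side, norm conditions go back to Papavassilopoulos, Medanic and Cruz [7] in continuous time. In discrete time, Salizzoni, Hall and Kamgarpour [8] point out the lack of conditions on the data that ensure solvability. Chiu and Hale [9, Lemma 4] bound the recursion for small input matrices.

The closest result is Theorem 3.1 of Huang, Yang, Mu and Mei [10]. For $R^i=I$, $\|B^i\|=1$, $\|Q^i\|\le q$ and $\|A\|=a<1$, it requires $25N^2q<(1-a)^2$. Our condition holds whenever $Nq\le4(1-a)^2$. For $N\ge4$ orthogonal actuators it holds whenever $(\sqrt N-1)q\le(1-a)^2$. The result of [10] also covers more general costs and proves convergence of the Riccati iteration, which we do not address. We know of no earlier condition of this kind with a matching converse.

We use several known ideas. The constant $1/8$ belongs to the classical theory of Jordan products of positive matrices [11]. A closely related quadratic minimization gives monotonicity of aggregative games in [12, Chapter 4]. Deducing convergence from monotonicity follows Rosen [13]. Our trees are a truncated form of the free product of Hilbert spaces [14].

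**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_Q^2=x^\top Qx$, $[N]=\{1,\dots,N\}$, and $\operatorname{col}$ for vertical stacking.

## 2 Setup & Existence Threshold

**The two component games.** In a GS-MFTG, the conditional mean of the state given the common noise and the deviation from that mean evolve separately, and each team's cost splits accordingly [1, Section 2]. Each part is a game of the form
$$x_{t+1}=A_tx_t+\sum_{i=1}^NB^i_tu^i_t+\omega_{t+1},\qquad J^i=\mathbb E\Big[\sum_{t=0}^{T-1}\big(\|x_t\|^2_{Q^i_t}+\|u^i_t\|^2_{R^i_t}\big)+\|x_T\|^2_{Q^i_T}\Big]. \tag{2.1}$$
Here $x_t\in\mathbb R^n$, $Q^i_t\succeq0$, $R^i_t\succ0$, and the $\omega_t$ are independent and centered with covariances $\Sigma_t$. We impose no block pattern on the matrices.

As in [1], an equilibrium of the GS-MFTG is obtained by solving both parts. Every game (2.1) arises in this way, since the two parts can be given the same data. We therefore state all results for (2.1).

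**Definition 2.1.** A *feedback NE* is a profile of Markov policies satisfying the Hamilton–Jacobi–Isaacs equations. That is, at every time and state, each team's action minimizes its current cost plus its expected cost-to-go under the profile, given the other teams' actions.

Put $S^i_t=B^i_t(R^i_t)^{-1}(B^i_t)^\top$. Suppose the costs-to-go at time $t+1$ are $\|x\|^2_{P^{i*}_{t+1}}$ plus constants, starting from $P^{i*}_T=Q^i_T$. Each team's stage problem is strictly convex. With $y=A_tx+\sum_jB^j_tu^j$, its first-order condition is $u^i=-(R^i_t)^{-1}(B^i_t)^\top P^{i*}_{t+1}y$. Stage equilibria thus correspond bijectively to solutions of
$$H_ty=A_tx,\qquad H_t=I+\sum_iS^i_tP^{i*}_{t+1}.$$
If $H_t$ is invertible, the unique stage equilibrium is $u^i=-K^{i*}_tx$, where
$$\begin{aligned}L^*_t&=H_t^{-1}A_t,\qquad K^{i*}_t=(R^i_t)^{-1}(B^i_t)^\top P^{i*}_{t+1}L^*_t,\\ P^{i*}_t&=Q^i_t+(L^*_t)^\top\big(P^{i*}_{t+1}+P^{i*}_{t+1}S^i_tP^{i*}_{t+1}\big)L^*_t.\end{aligned} \tag{2.2}$$
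If the recursion reaches a singular $H_t$ and $A_t$ is invertible, there is no stage equilibrium for $x$ outside a proper subspace. The game then has no feedback NE, linear or otherwise.

The matrix $\Phi_t$ of [1] has blocks $\delta_{ij}R^i_t+(B^i_t)^\top P^{i*}_{t+1}B^j_t$. By Sylvester's determinant identity, $\det\Phi_t=\det H_t\prod_i\det R^i_t$.

**Classes of games.** Fix $a,g>0$, $q\ge0$ and $0<h\le s$.

**Definition 2.2.** The class $\mathcal G_T$ consists of all games (2.1) of horizon $T$, with any number of teams and any dimensions, such that for all $i$ and $t<T$,
$$\|A_t\|\le a,\quad \|Q^i_t\|\le q,\quad \sum_i\|S^i_t\|\le s,\quad \Big\|\sum_iS^i_t\Big\|\le h, \tag{2.3}$$
and $\|Q^i_T\|<g$.

Scaling a team's cost does not change the equilibria, so using common bounds $q,g$ is a normalization. The parameter $s$ is the total control authority, and $h$ is the largest authority along one direction. They enter the answer only through
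$$\chi=\chi(s,h):=\max_{0\le\xi\le\sqrt h}\tfrac12\big(\sqrt s\,\xi-\xi^2\big)=\begin{cases}\tfrac12(\sqrt{sh}-h),&h\le s/4,\\ s/8,&h\ge s/4.\end{cases} \tag{2.4}$$

**One stage.** We drop the time index and write $C^i=B^i(R^i)^{-1/2}$. Given matrices $P^i$, let $H=I+\sum_iS^iP^i$, and let $\Psi$ have blocks $\delta_{ij}I+(C^i)^\top P^iC^j$. Thus $\Psi=R^{-1/2}\Phi R^{-1/2}$ with $R=\operatorname{diag}(R^i)$.

**Lemma 2.3.** *Suppose the $S^i$ satisfy (2.3), $0\preceq P^i\preceq pI$ with $p>0$, and $c:=1-\chi p>0$. Then:*

*(a) $\langle e,\Psi e\rangle\ge c\|e\|^2$ for all $e$, and $\|\Psi\|\le9$.*

*(b) $\langle y,Hy\rangle\ge c\|y\|^2$ for all $y$, and for every $i$,*
$$P^i+P^iS^iP^i\preceq\frac p{c^2}H^\top H. \tag{2.5}$$

The proof is in Appendix A. Inequality (2.5) says that a team's own control cost $P^iS^iP^i$ adds nothing to the worst-case bound. This is what will allow the upper and lower bounds to meet.

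**Corollary 2.4 (Optimal dominance constant).** *Let $N\ge4$ and $1\le d\le N$. Suppose $\|B^i\|\le\gamma$ and $\|\sum_iB^i(B^i)^\top\|\le d\gamma^2$. If*
$$\lambda_{\min}(R^i)>\chi(N,d)\,\gamma^2\|P^i\|\quad\text{for all }i,$$
*then $\Phi$ is invertible. With equality in place of the strict inequality, there is a one-stage game with $n=N$ and scalar controls that has no feedback NE.*

The extreme cases are $\chi(N,1)=(\sqrt N-1)/2$ and $\chi(N,N)=N/8$. The example has one state coordinate per team, and for $d=N\ge127$ it satisfies (1.1). Hence (1.1) alone does not imply invertibility for general matrices. The example does not have the block pattern that the matrices in [1] inherit from their finite-population model.

**Many stages.** Define the *envelope*
$$z_0=g,\qquad z_{k+1}=f(z_k),\qquad f(z)=q+\frac{a^2z}{(1-\chi z)^2}, \tag{2.6}$$
with $f(z)=+\infty$ when $\chi z\ge1$.

**Theorem 2.5 (Exact threshold).**

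*(i) If $\chi z_{T-1}\le1$, every game in $\mathcal G_T$ has a unique feedback NE, and*
$$\sup_{\mathcal G_T}\ \max_i\|P^{i*}_{T-k}\|=z_k\qquad(0\le k\le T).$$

*(ii) If $\chi z_{T-1}>1$, some game in $\mathcal G_T$ has no feedback NE. It can be chosen with $A_t=aI$, $R^i_t=I$, and time-invariant input matrices and running costs.*

The proof is in Appendix B. The difficulty lies in attaining the bound at many consecutive stages. One would like $H=(1-\chi p)I$, so that a stage enlarges the matrices $P^i$ without changing the angles between them. This is impossible, because $\operatorname{tr}(S^iP^i)\ge0$. We instead let the coordinates be the vertices of a tree of large degree. The desired identity then holds approximately at all interior vertices, and the leaves carry the positive trace. In the limit of large degree, their influence moves inward by only one level per stage.

**All horizons.** For $q>0$, let $\mathcal G_\infty$ consist of the games of any finite horizon that satisfy (2.3) and $\|Q^i_T\|\le q$. Define
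$$\psi(a)=\max_{0<c\le1}(1-c)\Big(1-\frac{a^2}{c^2}\Big).$$

**Corollary 2.6.**

*(i) Every game in $\mathcal G_\infty$ has a feedback NE if and only if $\chi q\le\psi(a)$. In that case the NE is unique.*

*(ii) For $a\ge1$, $\psi(a)=0$. For $a<1$, let $c_*\in(0,1)$ be the root of $c^3=a^2(2-c)$. Then*
$$\psi(a)=\frac{2(1-c_*)^2}{2-c_*},\qquad \tfrac12(1-a)^2\le\psi(a)<(1-a)^2.$$

*(iii) For $a=1$ and $g=q$, the largest $T$ for which every game in $\mathcal G_T$ has a feedback NE is $(\pi+o(1))/\sqrt{8\chi q}$ as $\chi q\to0$.*

*(iv) If $a<1$ and $\chi q\le(1-a)^2$, every noise-free game in $\mathcal G_\infty$ with time-invariant $B^i,R^i$ has a unique open-loop NE from each initial state.*

The proof is in Appendix C. In the window $\psi(a)<\chi q\le(1-a)^2$, the games in (iv) always have an open-loop equilibrium, but some have no feedback equilibrium.

## 3 The MRNPG Algorithm

We recall the algorithm of [1]. Suppose gains have been fixed at all times after $t$. Their cost matrices satisfy $P^i_T=Q^i_T$ and
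$$P^i_\tau=Q^i_\tau+(K^i_\tau)^\top R^i_\tau K^i_\tau+L_\tau^\top P^i_{\tau+1}L_\tau,\qquad L_\tau=A_\tau-\sum_jB^j_\tau K^j_\tau. \tag{3.1}$$
Up to a factor $2$, the natural gradient of team $i$'s cost from time $t$ is
$$E^i_t(K)=R^i_tK^i-(B^i_t)^\top P^i_{t+1}\Big(A_t-\sum_jB^j_tK^j\Big).$$

**Algorithm (MRNPG).** For $t=T-1,\dots,0$, start from $K^i_t=0$ and perform $\kappa$ simultaneous updates
$$K^i_t\leftarrow K^i_t-\eta^i_t\big(E^i_t(K_t)+\Delta^i\big),\qquad i\in[N]. \tag{3.2}$$

Here $\Delta^i$ is the error of the gradient estimator, and it may change at every update. The learning rates $\eta^i_t>0$ may differ across teams and stages, but they are constant within a stage.

## 4 Learning up to the Threshold

A *margin* for a game satisfying (2.3) consists of numbers $b>a$, $c\in(0,1)$ and $p_0,\dots,p_T>0$ such that $p_T\ge\max_i\|Q^i_T\|$ and
$$\chi p_{t+1}\le1-c,\qquad p_t\ge q+\frac{b^2p_{t+1}}{(1-\chi p_{t+1})^2}\qquad(0\le t<T). \tag{4.1}$$

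If $\chi z_{T-1}\le1$, every game in $\mathcal G_T$ has a margin. To obtain one, start (2.6) from some $g'\in(0,g)$ that bounds the terminal costs, and then increase $a$ slightly.

If $\chi q<\psi(a)$, one margin serves all of $\mathcal G_\infty$. Take $b\in(a,1)$ with $\chi q\le\psi(b)$, let $c$ be the maximizer defining $\psi(b)$, and set $p_t\equiv(1-c)/\chi$.

**Theorem 4.1.** *Consider a game with a margin. Put $\nu=(b-a)/(2b)$, let $0<\epsilon\le\nu/16$, and put $\delta=b\sqrt{\nu\epsilon}/13$. Suppose*
$$\underline\alpha I\preceq\eta^i_tR^i_t\preceq\bar\alpha I,\qquad0<\underline\alpha\le\bar\alpha\le c/81,$$
*and write $\varrho=\bar\alpha/\underline\alpha$. Suppose also that*
$$\kappa\ge\frac2{c\underline\alpha}\log\frac{2a\sqrt{\varrho s/\chi}}{c\delta},\qquad\big\|\operatorname{col}\big((R^i_t)^{-1/2}\Delta^i\big)\big\|\le\frac{c\delta}{4\varrho}\sqrt{p_{t+1}}\ \text{ at every update}. \tag{4.2}$$
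*Then the output satisfies $P^i_t\preceq p_tI$. From any time $t$ and state $x$, no team can lower its expected cost by more than*
$$\epsilon\Big(p_t\|x\|^2+\sum_{\tau=t+1}^Tp_\tau\operatorname{tr}\Sigma_\tau\Big) \tag{4.3}$$
*through a nonanticipative square-integrable deviation. With exact gradients, the output converges to the feedback NE as $\kappa\to\infty$.*

The proof is in Appendix D. Its main observation is that learning errors affect the envelope only as a small increase of $a$ would. The bracket in (4.3) is the a priori bound on the team's cost.

For $\chi q<\psi(a)$, it follows that $O(\log(1/\epsilon))$ updates per stage and gradient errors $O(\sqrt\epsilon)$ suffice. The constants depend only on $a,q,s,h,\underline\alpha,\bar\alpha$. By comparison, the stage tolerance in the proof of [1, Theorem 4.6] shrinks exponentially with the horizon. That theorem measures the distance between gains, whereas our horizon-free bound concerns the incentive to deviate.

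**Theorem 4.2.** *If $\chi z_{T-1}>1$, some game in $\mathcal G_T$ has a unique feedback NE to which MRNPG with exact gradients does not converge as $\kappa\to\infty$, for any fixed positive learning rates. The same holds for every game with sufficiently close coefficients.*

The proof is in Appendix E.

## 5 Numerical Illustration

The following values are evaluations of the formulas above.

| $a$ | feedback threshold $\psi(a)$ | open-loop bound $(1-a)^2$ |
|---|---|---|
| $0.1$ | $0.631$ | $0.81$ |
| $0.5$ | $0.147$ | $0.25$ |
| $0.9$ | $0.00513$ | $0.01$ |

Take $N=100$, $R^i=I$, $\|B^i\|=1$ and $a=1/2$. Every horizon is solvable for $q\le0.0117$, and for $q\le0.0327$ if the actuators are orthogonal. The condition of [10] requires $q<10^{-6}$.

Next take $a=1/2$ and $\chi q=\chi g=0.2$. The values of $\chi z_k$ are
$$0.2,\quad0.278,\quad0.333,\quad0.388,\quad0.458,\quad0.591,\quad1.081.$$
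Thus every game of this class with at most six stages can be solved and learned, while some seven-stage game has no feedback NE.

## 6 Conclusion

One scalar recursion decides whether given norm bounds guarantee a feedback equilibrium, and the same recursion decides whether they guarantee that MRNPG finds it. The threshold is a worst-case statement, and a particular game beyond it may be well behaved. Our multi-stage extremal games have many teams and a dimension exponential in the horizon. Finding the exact multi-stage threshold for a fixed number of teams, or a fixed dimension, remains open.

# Appendix

Throughout, let $r=\min\{\sqrt{h/s},\tfrac12\}$. From (2.4),
$$\chi=\tfrac12sr(1-r),\qquad h\le\sqrt{sh}\le8\chi. \tag{A.0}$$
If $0\preceq P\preceq pI$, then $\|P-\frac p2I\|\le\frac p2$, and so
$$\langle v,Py\rangle\ge\tfrac p2\big(\langle v,y\rangle-\|v\|\|y\|\big). \tag{A.1}$$
We also use the planar unit vectors
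$$\beta=\big(r,\,-\sqrt{1-r^2}\big)^\top,\qquad\phi=\Big(\sqrt{\tfrac{1-r}2},\,\sqrt{\tfrac{1+r}2}\Big)^\top.$$
They satisfy $\langle\beta,\phi\rangle=-\phi_1$, and hence
$$(\beta\beta^\top\phi\phi^\top)_{11}=-\tfrac12r(1-r). \tag{A.2}$$

## A Proof of Lemma 2.3 and Corollary 2.4 [One-stage bounds]

**Part (a).** Let $e=\operatorname{col}(e^i)$ be a unit vector, and put $v_i=C^ie^i$ and $x=\sum_iv_i$. Cauchy–Schwarz gives $\sum_i\|v_i\|\le\sqrt s$. The matrix $C=[C^1\cdots C^N]$ has $CC^\top=\sum_iS^i$, so $\|x\|\le\sqrt h$. By (A.1) and (2.4),
$$\langle e,\Psi e\rangle=1+\sum_i\langle v_i,P^ix\rangle\ge1+\tfrac p2\big(\|x\|^2-\sqrt s\|x\|\big)\ge1-\chi p.$$
Moreover, $\Psi-I=\operatorname{col}((C^i)^\top P^i)\,C$ has norm at most $p\sqrt{sh}\le8$.

**Part (b), first claim.** Fix a unit vector $y$. Put $\hat S_j=S^j/\|S^j\|$, with $\hat S_j=0$ if $S^j=0$, and
$$k_j=p\|S^j\|,\qquad w_j=P^jy/p,\qquad u_j=\langle y,\hat S_jy\rangle.$$
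We have $\|\hat S_jy\|\le\sqrt{u_j}\le\frac r2+\frac{u_j}{2r}$. With $\sigma=\frac1{4r}-\frac12\ge0$, inequality (A.1) therefore gives
$$\tau_j:=\langle\hat S_jy,w_j\rangle+\tfrac r4+\sigma u_j\ge0.$$
Either $\sigma=0$ and $r=\frac12$, or $h=r^2s$. In both cases,
$$\sum_jk_j\big(\tfrac r4+\sigma u_j\big)\le p\big(\tfrac{sr}4+\sigma h\big)=p\chi.$$
Consequently,
$$\langle y,Hy\rangle=1+\sum_jk_j\langle\hat S_jy,w_j\rangle\ge c+\sum_jk_j\tau_j\ge c. \tag{A.3}$$

**Part (b), inequality (2.5).** Fix $i$ and omit it from $k,w,\hat S,\tau$. By (A.3), for any $\lambda\in[1,1/c]$,
$$\frac{\|Hy\|^2}{c^2}\ge1+\frac{2k\tau}c\ge1+2\lambda k\big(\tfrac r4+\langle\hat Sy,w\rangle\big).$$
Put $\vartheta=\langle y,w\rangle\in[0,1]$, and note that $\|w\|^2\le\vartheta$. Since $\langle y,(P^i+P^iS^iP^i)y\rangle=p(\vartheta+k\langle w,\hat Sw\rangle)$, it suffices to prove
$$\vartheta+k\langle w-2\lambda y,\hat Sw\rangle\le1+\tfrac12k\lambda r. \tag{A.4}$$
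For $\mu>0$, polarization and $0\preceq\hat S\preceq I$ give $4\mu\langle v,\hat Sw\rangle\le\|v+\mu w\|^2$. Hence
$$4\mu\langle w-2\lambda y,\hat Sw\rangle\le\|(1+\mu)w-2\lambda y\|^2\le4\lambda^2(1-\vartheta)+(1+\mu-2\lambda)^2\vartheta.$$
The resulting bound on the left side of (A.4) is affine in $\vartheta$. Checking $\vartheta=0$ and $\vartheta=1$, we see that (A.4) follows from
$$k\lambda^2\le\mu\big(1+\tfrac12k\lambda r\big)\qquad\text{and}\qquad(1+\mu-2\lambda)^2\le2\mu\lambda r. \tag{A.5}$$
We choose $\lambda$ and $\mu$ in three cases.

- If $k\le1$, take $\lambda=\mu=1$.
- If $k>1$ and $r<\frac12$, then $k\le ph<h/\chi=2r/(1-r)$. Thus $k<2$ and $r>\frac13$, and $\lambda=1$, $\mu=2$ satisfy (A.5).
- If $r=\frac12$, then $k\le ps<8$ and $c\le1-k/8$. Take $\lambda=8/(8-k)$ and $\mu=4\lambda-2$. Since $k\lambda=8(\lambda-1)$, conditions (A.5) become $8\lambda(\lambda-1)\le2(2\lambda-1)^2$ and $(2\lambda-1)^2\le2\lambda(2\lambda-1)$. Both hold. ∎

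**Proof of Corollary 2.4.** Divide $(R^i,P^i)$ by $\lambda_{\min}(R^i)$. This only scales the block rows of $\Phi$, and afterwards $S^i\preceq B^i(B^i)^\top$. Lemma 2.3 then applies with $s=N\gamma^2$ and $h=d\gamma^2$.

For sharpness, take $\gamma=1$, $s=N$ and $h=d$. In $\mathbb R^N$, choose a unit vector $e_0$, and unit vectors $v_1,\dots,v_N\perp e_0$ forming a regular simplex centered at the origin. Put
$$B^i=\beta_1e_0+\beta_2v_i,\qquad R^i=1,\qquad P^i=\chi^{-1}(\phi_1e_0+\phi_2v_i)(\phi_1e_0+\phi_2v_i)^\top.$$
The eigenvalues of $\sum_iB^i(B^i)^\top$ are $Nr^2$ and $N(1-r^2)/(N-1)$. Since $r^2\ge1/N$, both are at most $Nr^2\le d$. From $\sum_iv_i=0$ and (A.2) we get $\sum_iS^iP^ie_0=-e_0$, so $H$ is singular. Take $T=1$, $A_0=I$ and $Q^i_1=P^i$. ∎

## B Proof of Theorem 2.5 [Exactness of the envelope]

**Upper bound.** Suppose $\chi z_{T-1}\le1$, and fix a game in $\mathcal G_T$. Choose $g'\in(0,g)$ bounding its terminal costs, and let $z'_k$ be the envelope started at $g'$. Since $f$ is strictly increasing on $[0,1/\chi)$, we have $z'_k<z_k$ and $\chi z'_k<1$ for $k\le T-1$.

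If $P^{i*}_{T-k}\preceq z'_kI$ for all $i$, Lemma 2.3(b) shows that $H_{T-k-1}$ is invertible. Then (2.2) and (2.5) give $P^{i*}_{T-k-1}\preceq z'_{k+1}I$. Induction proves existence, uniqueness and the upper bound.

**The tree.** Let $N\ge3$ be odd. Take the rooted tree with levels $0,\dots,T+1$ in which every vertex of level at most $T$ has $N-1$ children. Color the edges with $N$ colors so that edges sharing a vertex have different colors. This can be done greedily from the root. The state space has an orthonormal basis $(e_v)$ indexed by the vertices, and $|v|$ denotes the level of $v$.

For scalars $\lambda_0,\dots,\lambda_{T+1}$, let $\mathcal D(\lambda_j)$ be the diagonal matrix $e_v\mapsto\lambda_{|v|}e_v$. For $2\times2$ matrices $M_0,\dots,M_T$, let
$$\mathcal E^i(M_j)=\sum_{(v,w)\text{ of color }i}[e_v\ e_w]\,M_{|v|}\,[e_v\ e_w]^\top,$$
where $w$ is a child of $v$. Each color class is a matching, so $\mathcal E^i(M_j)$ is block diagonal. In particular,
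$$\mathcal E^i(M_j)\mathcal E^i(M'_j)=\mathcal E^i(M_jM'_j),\qquad\mathcal D(\lambda_j)\mathcal E^i(M_j)\mathcal D(\lambda_j)=\mathcal E^i(\Lambda_jM_j\Lambda_j), \tag{B.1}$$
where $\Lambda_j=\operatorname{diag}(\lambda_j,\lambda_{j+1})$.

With the convention $M_{-1}=M_{T+1}=0$, we also have
$$\Big\|\frac1N\sum_i\mathcal E^i(M_j)-\mathcal D\big((M_j)_{11}\big)\Big\|\le\frac4{\sqrt N}\max_j\|M_j\|. \tag{B.2}$$
To see this, let $U$ map $e_v$ to the sum of the basis vectors of its children. Its columns are orthogonal, so $\|U\|=\sqrt{N-1}$. Summing over all edges gives
$$\sum_i\mathcal E^i(M_j)=\mathcal D\big((N-1)(M_j)_{11}+(M_{j-1})_{22}\big)+U\mathcal D\big((M_j)_{21}\big)+\mathcal D\big((M_j)_{12}\big)U^\top,$$
and (B.2) follows.

**The games.** For $\theta\in[0,1)$, define the game $\Gamma(N,\theta)$ by $A_t=aI$, $R^i_t=I$, and
$$B^i_t=\sqrt{\theta s/N}\;\mathcal E^i(\beta\beta^\top),\qquad Q^i_t=q\,\mathcal E^i(\phi\phi^\top)\ \ (t<T),\qquad Q^i_T=\theta g\,\mathcal E^i(\phi\phi^\top).$$
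Then $S^i=\frac{\theta s}N\mathcal E^i(\beta\beta^\top)$, and (B.2) gives $\|\sum_iS^i\|\le\theta s(r^2+4N^{-1/2})$. Recall that $sr^2\le h$. Hence, for any $\theta_1<1$ and all large $N$, every $\Gamma(N,\theta)$ with $\theta\le\theta_1$ lies in $\mathcal G_T$.

Let $z_k(\theta)$ be the envelope with $(g,\chi)$ replaced by $(\theta g,\theta\chi)$. It is nondecreasing in $\theta$.

**Lemma B.1.** *Fix $\theta$ and $k\le T$ such that $\theta\chi z_l(\theta)<1$ for all $l<k$. There are matrices $M^k_0,\dots,M^k_T$, independent of $N$, with*
$$0\preceq M^k_j\preceq z_k(\theta)I\ \text{ for all }j,\qquad M^k_j=z_k(\theta)\phi\phi^\top\ \text{ for }j\le T-k,$$
*such that for large $N$ the matrices $P^{i*}_{T-k}$ of $\Gamma(N,\theta)$ are defined and, in spectral norm and uniformly in $i$,*
$$P^{i*}_{T-k}=\mathcal E^i(M^k_j)+O(N^{-1/2}). \tag{B.3}$$
*If $k<T$, then moreover*
$$H_{T-k-1}=\mathcal D(1+\gamma^k_j)+O(N^{-1/2}),\qquad\gamma^k_j:=\theta s\,(\beta\beta^\top M^k_j)_{11},\quad\gamma^k_{T+1}:=0. \tag{B.4}$$

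*Proof.* For $k=0$, take $M^0_j=\theta g\phi\phi^\top$. For any $k<T$, (B.4) follows from (B.3), (B.1) and (B.2), because $\sum_i\|S^i\|\le s$.

For the induction step, write $z=z_k(\theta)$ and assume $\theta\chi z<1$. By (A.1),
$$(\beta\beta^\top M^k_j)_{11}=r\big\langle\beta,M^k_j(1,0)^\top\big\rangle\ge-\tfrac12zr(1-r).$$
Thus $\gamma^k_j\ge-\theta\chi z$, and by (A.2) equality holds for $j\le T-k$. The numbers $\lambda_j=a/(1+\gamma^k_j)$ therefore satisfy
$$0<\lambda_j\le\frac a{1-\theta\chi z},\qquad\text{with equality on the right for }j\le T-k.$$
By (B.4), $H_{T-k-1}$ is invertible for large $N$, and $L^*_{T-k-1}=\mathcal D(\lambda_j)+O(N^{-1/2})$. The term $P^{i*}S^iP^{i*}$ in (2.2) is $O(1/N)$. So (B.1) gives (B.3) at index $k+1$, with
$$M^{k+1}_j=q\phi\phi^\top+\Lambda_jM^k_j\Lambda_j.$$
This matrix lies between $0$ and $z_{k+1}(\theta)I$. If $j+1\le T-k$, then $\Lambda_j=a(1-\theta\chi z)^{-1}I$, so it equals $z_{k+1}(\theta)\phi\phi^\top$. ∎

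**Equality in (i).** If $\chi z_{T-1}\le1$, Lemma B.1 applies for all $\theta<1$ and $k\le T$. For a color $i$ that occurs at the root, it gives $\|P^{i*}_{T-k}\|\to z_k(\theta)$ as $N\to\infty$. Finally, $z_k(\theta)\to z_k$ as $\theta\uparrow1$, including the case $z_T=+\infty$.

**Proof of (ii).** Let $k'\le T-1$ be the first index with $\chi z_{k'}\ge1$. If $\chi z_{k'}>1$, set $k=k'$. Otherwise $k'\le T-2$, and we set $k=k'+1$, so that $z_k(\theta)\to\infty$ as $\theta\uparrow1$. In either case, $\theta\chi z_l(\theta)<1$ for all $l<k$ and all $\theta<1$, while $\theta\chi z_k(\theta)>1$ for $\theta$ near $1$.

By the recursion in Lemma B.1, each $\gamma^k_j$ is a rational function of $\theta\in[0,1)$ that vanishes at $0$. It therefore equals $-1$ at only finitely many points. Choose $\theta_1<1$ such that
$$1+\gamma^k_0=1-\theta_1\chi z_k(\theta_1)<0,\qquad1+\gamma^k_j\ne0\ \text{ for all }j.$$
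Level $j$ has $(N-1)^j$ vertices, which is an even number for $j\ge1$. Hence $\det\mathcal D(1+\gamma^k_j)<0$. The inverse of this diagonal matrix is bounded independently of $N$. By (B.4), for large $N$ the segment joining it to $H_{T-k-1}$ contains only invertible matrices. Therefore
$$\det H_{T-k-1}<0\quad\text{in the game }\Gamma(N,\theta_1). \tag{B.5}$$

Fix such an $N$, large enough that $\Gamma(N,\theta)\in\mathcal G_T$ for all $\theta\le\theta_1$. Suppose the recursion met no singular matrix for any $\theta\in[0,\theta_1]$. Then $\det H_{T-k-1}$ would be continuous and nonzero on this interval. It equals $1$ at $\theta=0$, which contradicts (B.5). So the recursion meets a singular $H_t$ for some $\theta$. Since $A_t=aI$ is invertible, that game has no feedback NE. ∎

## C Proof of Corollary 2.6 [Long horizons]

**(i)** For $c=1-\chi z\in(0,1]$, we have
$$\chi\big(f(z)-z\big)=\chi q-(1-c)(1-a^2/c^2).$$
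If $\chi q\le\psi(a)$, let $c_*$ be a maximizer and take $g=(1-c_*)/\chi$. Then $g>q$ and $f(g)\le g$, so $\chi z_k\le1-c_*$ for all $k$, and Theorem 2.5(i) applies. If $\chi q>\psi(a)$, take $g=q$. Each step increases $\chi z_k$ by at least $\chi q-\psi(a)$, so Theorem 2.5(ii) applies for large $T$.

**(ii)** The case $a\ge1$ is immediate. For $a<1$, the derivative of the function being maximized is $a^2(2-c)/c^3-1$. It is decreasing and vanishes at $c_*$, which gives the formula. The choice $c=(1+a)/2$ gives
$$\psi(a)\ge\frac{(1-a)^2}2\cdot\frac{1+3a}{(1+a)^2}\ge\frac{(1-a)^2}2.$$
For the upper bound, $\psi(a)<(1-c_*)(1-a^2/c_*)\le(1-a)^2$.

**(iii)** Put $\varepsilon=\sqrt{\chi q}$, $w_k=\chi z_k$ and $\zeta_k=w_k/\varepsilon$. Then $\zeta_0=\varepsilon$. For fixed $Z$, and as long as $\zeta_k\le Z$,
$$\zeta_{k+1}=\zeta_k+\varepsilon(1+2\zeta_k^2)+O_Z(\varepsilon^2).$$
So each step increases $\arctan(\sqrt2\zeta_k)/\sqrt2$ by $\varepsilon+O_Z(\varepsilon^2)$. The level $Z$ is thus passed after $(\arctan(\sqrt2Z)/\sqrt2+o(1))/\varepsilon$ steps.

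While $w_k<1$, we also have $1/w_{k+1}\le(1-w_k)^2/w_k\le1/w_k-1$. Hence $w_k$ exceeds $1$ within $1/(Z\varepsilon)+1$ further steps. Let $\varepsilon\to0$ and then $Z\to\infty$.

**(iv)** Stack each team's controls over time. Then $\operatorname{col}(x_1,\dots,x_T)$ equals $G\sum_i(I\otimes B^i)u^i$ plus a fixed vector, where $\|G\|\le\sum_{l<T}a^l<1/(1-a)$. The open-loop game is thus a one-stage game with matrices $I\otimes S^i$ and $P^i=G^\top\operatorname{diag}(Q^i_1,\dots,Q^i_T)G$. The bounds $s,h$ are unchanged, and $\chi\max_i\|P^i\|<1$. By Lemma 2.3(a), its first-order system has a unique solution. By strict convexity, that solution is the unique NE. ∎

## D Proof of Theorem 4.1 [Convergence of MRNPG]

We use backward induction. Assume $P^i_{t+1}\preceq pI$ for all $i$, where $p=p_{t+1}$, and put $c_t=1-\chi p\in[c,1)$. Let $\tilde K^i,\tilde L$ be the stage equilibrium (2.2) for these continuation matrices. By Lemma 2.3(b), $\|\tilde L\|\le a/c_t$.

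**Inner loop.** Put $e=\operatorname{col}((R^i_t)^{1/2}(K^i-\tilde K^i))$ and $D=\operatorname{diag}(\eta^i_tR^i_t)$. Then $\operatorname{col}((R^i_t)^{-1/2}E^i_t)=\Psi e$, and (3.2) becomes
$$e\leftarrow(I-D\Psi)e-D\operatorname{col}\big((R^i_t)^{-1/2}\Delta^i\big).$$
By Lemma 2.3(a), for every vector $v$,
$$\|(I-D\Psi)v\|^2_{D^{-1}}\le\|v\|^2_{D^{-1}}-(2c-81\bar\alpha)\|v\|^2\le(1-c\underline\alpha)\|v\|^2_{D^{-1}}.$$
Thus $I-D\Psi$ contracts this norm by a factor of at most $1-c\underline\alpha/2$. The initial error is $e_0=-\operatorname{col}((C^i)^\top P^i_{t+1})\tilde L$, so
$$\|e_0\|\le p\sqrt s\,a/c\le\sqrt p\,\sqrt{s/\chi}\;a/c.$$
Summing the geometric series of gradient errors and using (4.2), the final error satisfies
$$\|e\|\le\sqrt\varrho\,\exp(-\kappa c\underline\alpha/2)\|e_0\|+\frac{2\varrho}c\cdot\frac{c\delta}{4\varrho}\sqrt p\le\delta\sqrt p. \tag{D.1}$$

**Propagation of the bound.** We have $L_t=\tilde L-Ce$ and $p\|C\|^2\le ph\le8$. Also $3\delta\le\nu b$ and $a+\nu b=(1-\nu)b$. Therefore
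$$\|L_t\|\le a/c_t+3\delta\le(1-\nu)b/c_t. \tag{D.2}$$
By (3.1), $P^i_t=Q^i_t+X^\top X$, where $X=\operatorname{col}((R^i_t)^{1/2}K^i_t,\,(P^i_{t+1})^{1/2}L_t)$. At the stage equilibrium, (2.5) gives $\|X\|\le\sqrt p\,a/c_t$. The error changes $X$ by at most $\sqrt{1+ph}\,\|e\|\le3\delta\sqrt p$. Hence $\|P^i_t\|\le q+pb^2/c_t^2\le p_t$, which closes the induction.

**Deviations.** Write an arbitrary action of team $i$ as $u=-K^i_tx+(R^i_t)^{-1/2}v$. The mean of the next state is then $y=L_tx+C^iv$. The matrix $F=(R^i_t)^{-1/2}E^i_t(K_t)$ is a block of $\Psi e$, so $\|F\|\le9\delta\sqrt p$. Expanding the squares gives
$$\|x\|^2_{Q^i_t}+\|u\|^2_{R^i_t}+\|y\|^2_{P^i_{t+1}}\ge\|x\|^2_{P^i_t}-2\langle v,Fx\rangle+\|v\|^2. \tag{D.3}$$
By convexity, $\|y\|^2\le\|L_tx\|^2/(1-\nu)+\|C^iv\|^2/\nu$. Using (D.2), $ph\le8$ and $\epsilon\le\nu/16$, we obtain
$$\epsilon p\|y\|^2\le(1-\nu)\epsilon p\frac{b^2}{c_t^2}\|x\|^2+\tfrac12\|v\|^2.$$
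By the choice of $\delta$,
$$2\langle v,Fx\rangle\le162\,\delta^2p\|x\|^2+\tfrac12\|v\|^2\le\nu\epsilon p\frac{b^2}{c_t^2}\|x\|^2+\tfrac12\|v\|^2.$$
Put $W_t=P^i_t-\epsilon p_tI$. The last two bounds, (D.3) and (4.1) yield
$$\|x\|^2_{Q^i_t}+\|u\|^2_{R^i_t}+y^\top W_{t+1}y\ge x^\top W_tx\qquad\text{for all }x,u.$$
Take expectations, telescope, and use $W_T\preceq Q^i_T$. Every deviation from $(t,x)$ then costs at least $x^\top W_tx+\sum_{\tau>t}\operatorname{tr}(W_\tau\Sigma_\tau)$. The output policy costs the same expression with $P^i_\tau$ in place of $W_\tau$. The difference is (4.3).

**Exact gradients.** Without gradient errors, only the first term in (D.1) remains, so $e\to0$ at every stage as $\kappa\to\infty$. The stage equilibrium is continuous in the continuation matrices on $\{0\preceq P^i\preceq p_{t+1}I\}$. Backward induction gives $K^i_t\to K^{i*}_t$. ∎

## E Proof of Theorem 4.2 [Failure beyond the threshold]

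Take $N$, $\theta_1$ and $k$ from (B.5), and put $t=T-k-1$. By backward induction, each $\det H_\tau$ of $\Gamma(N,\theta)$ is a rational function of $\theta$ that equals $1$ at $\theta=0$. So the recursion breaks down for only finitely many $\theta$. Choose $\theta<\theta_1$ outside this finite set and close to $\theta_1$. The game then has a unique feedback NE, $A_t$ is invertible, and $\det\Phi_t<0$. These properties persist under small changes of the coefficients.

Suppose that, for some fixed positive rates, the output converged to the NE as $\kappa\to\infty$. Then the learned continuation matrices $P^i_{t+1}$ would converge to $P^{i*}_{t+1}$. Put
$$Z=\operatorname{col}\big((B^i_t)^\top P^i_{t+1}\big),\quad B=[B^1_t\cdots B^N_t],\quad R=\operatorname{diag}(R^i_t),\quad\Theta=\operatorname{diag}(\eta^i_tI).$$
The stage-$t$ update is $K\leftarrow(I-\Theta\Phi)K+\Theta ZA_t$, where $\Phi=R+ZB$.

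For large $\kappa$ we have $\det(\Theta\Phi)<0$. So $\Theta\Phi$ has a real eigenvalue $-\lambda<0$ with a unit left eigenvector $v$. Since the iteration starts at zero, its output satisfies
$$v^\top K=\sum_{l<\kappa}(1+\lambda)^l\,v^\top\Theta ZA_t.$$
The eigenvector equation reads $v^\top\Theta ZB=-v^\top(\lambda I+\Theta R)$, and $\Theta R$ is symmetric positive definite. Thus $\|v^\top\Theta Z\|\ge\lambda_{\min}(\Theta R)/\|B\|$, and
$$\|K\|\ge\kappa\,\sigma_{\min}(A_t)\,\lambda_{\min}(\Theta R)/\|B\|\longrightarrow\infty.$$
This contradicts convergence. ∎
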